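# Ladder Sketches: Flow Spread Estimation with Instance-Optimal Memory up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spread of a flow is the number of distinct elements that it carries in a data stream. The known guarantees for spread sketches charge for distinct items: with $N$ of them, an additive error of $t$ costs memory of order $N/t$. This paper determines the memory that is really needed on every insertion-only stream, at constant relative error and up to logarithmic factors. The answer is an explicit quantity, the *load*, which depends on how the flows repeat their elements. A new data structure, the *ladder sketch*, attains it. The lower bound assumes a universe of at least $10t^2$ elements. It applies even to an algorithm designed for the given stream, provided that the algorithm stays accurate when items are removed, elements are renamed within flows, flows are re-interleaved, and one large flow is planted. As consequences, we obtain a CountSketch-type error bound for spreads, and we show that for fixed $p>1$ and fixed accuracy, the $p$th moment of the spreads in a stream of length $M$ takes $\tilde\Theta(M^{(p-1)/(p+1)})$ bits. On some streams, every sketch that ignores duplicates or arrival order needs exponentially more memory than the ladder sketch.**

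## I. Introduction

Many monitoring tasks read a stream of items $\langle f,e\rangle$, where $f$ identifies a flow and $e$ is an element. The *size* $|f|$ counts the items of the flow, and the *spread* $\|f\|$ counts its distinct elements. A scanning host has a large spread of destinations, and the victim of a botnet has a large spread of sources. The monitor must estimate spreads with far less memory than one counter per flow would take.

The report on kJoin sketches [1] asks whether designs borrowed from frequency estimation are right for this task, and it improves on them by removing inter-flow noise position by position. Behind that work lies a more basic question. How much memory do the other flows force on *any* algorithm that measures one flow?

**Challenge:** The existing guarantees depend only on the spreads. With memory for $q$ flows, the additive error is about $N/q$, where $N=\sum_f\|f\|$, possibly without its largest terms [2], [7], [8]. For sizes, CountSketch [6] has error $\sqrt{\sum_f|f|^2/q}$, which can be much smaller. Sizes, however, are a poor guide to spreads.

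Consider a stream with $t^2$ flows of one item each, $t$ flows that repeat a single element $t$ times, and one flow of spread $t$. To find the last flow, sampling distinct items takes memory of order $t$. Keeping all flows of large size also takes memory of order $t$. We show that $O(\log^2 t)$ bits suffice.

**Contributions:** First, we define the load $\Lambda_t(D)$ of a stream $D$. Up to logarithmic factors, it is the memory that is necessary and sufficient for additive error $\Theta(t)$ and constant relative error on the family of streams derived from $D$ (Theorem 1). The upper bound uses explicit hash functions and assumes nothing about the distribution of noise. The lower bound covers all algorithms, including those with several passes.

Second, we derive consequences that need no reference to the load. With $\tilde O(q)$ memory and constant relative error, the additive error is $O\big(\sqrt{\sum_f|f|\,\|f\|/q}\big)$, and it is also $O(N/q)$ (Corollary 1). The second moment of the spreads, for which Cormode and Muthukrishnan [2] gave a square-root bound, takes $\tilde\Theta(M^{1/3})$ bits on streams of length $M$. Theorem 4 gives the exponent for every $p>1$.

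Third, we show that no better query operation can bring the existing shared sketches to this level. On a class of streams where the ladder sketch uses $O(\log^2t)$ bits, every duplicate-insensitive sketch and every order-invariant sketch needs $\Omega(t)$ bits (Theorem 5).

The results are analytical. The constants are large, and we report no experiments.

## II. Background

### A. Streaming Model

Flow IDs and elements come from a universe of size $U$, a power of two. A stream is fixed in advance, has at most $M$ items, and contains no deletions. A word has $w=\lceil\log (UM)\rceil$ bits. Logarithms are binary, and $\tilde O$, $\tilde\Theta$ hide powers of $w$.

An algorithm with memory $S$ keeps a state of $S$ bits on every input. After the stream it receives a query $f$ and returns $\hat c_f$. An online query is the same thing applied to a prefix. The algorithm is *$(\epsilon,\Delta)$-accurate* on a stream if, for every $f$,
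$$\text{Prob}\big(\,\big|\hat c_f-\|f\|\big|\le\epsilon\|f\|+\Delta\,\big)\ge 2/3 .$$
Our upper bounds count the hash seeds. Our lower bounds allow free random bits and unlimited computation.

### B. The Load of a Stream

Fix an integer $x\ge1$. Read the elements of flow $f$ in order, and close a *piece* as soon as it contains $x$ distinct elements. The next piece starts empty. The stream position that closes a piece is an *$x$-cut*. Let $k_f(x)$ be the number of $x$-cuts.

Every time interval in which $f$ shows at least $x$ distinct elements contains an $x$-cut. Hence $k_f(x)$ is also the largest number of disjoint intervals of this kind.

Throughout, $t$ is a power of two. Define
$$\lambda_t(x)=\sum_f\min\Big\{\frac xt,\ \frac{k_f(x)\,x^2}{t^2}\Big\},\qquad \Lambda_t(D)=\sum_{x\in\{1,2,4,\dots,t\}}\lambda_t(x). \tag{1}$$
We call $\Lambda_t(D)$ the *load* of $D$. A single flow contributes less than 2, and removing items cannot increase the load. For a power of two $a\le t$,
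$$\Lambda_{t/a}\le a^2\Lambda_t. \tag{2}$$
Since $x\,k_f(x)\le|f|$, and $k_f(x)=0$ for $x>\|f\|$, we also have
$$\Lambda_t\le\frac2{t^2}\sum_f\min\{\|f\|,t\}\,\min\{|f|,t\}. \tag{3}$$

Bound (3) is tight up to a constant for flows that cycle through their elements, but the load can be much smaller. Take $n$ flows, each with $\sqrt t$ elements that occur $\sqrt t$ times. The load is $\Theta(n/\sqrt t)$ if the flows cycle. It is $\Theta(n/t)$ if the copies of each element are consecutive within their flow.

An algorithm that only has to work on one known stream needs no memory, so instance optimality must refer to a family. A *variant* of $D$ is obtained by

- removing items,
- renaming the elements of each flow by its own permutation of the universe, and
- changing the interleaving of the flows while keeping the order inside each flow.

To *plant* $f$ in a variant from which $f$ is absent is to insert, at any positions, $t$ items of flow $f$ with distinct elements. Let $\mathcal F_t(D)$ consist of all variants of $D$, with or without one planted flow.

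**Theorem 1:** Let $U\ge10t^2$. For any stream $D$, let $S^*$ be the least memory of a one-pass algorithm that is $(1/4,t/4)$-accurate on every stream of $\mathcal F_t(D)$. Then
$$\Omega\Big(\frac{\Lambda_t(D)}{\log 2t}\Big)\ \le\ S^*\ \le\ O\big((1+\Lambda_t(D))\,w\log 2t\big).$$
The algorithm for the upper bound needs to know nothing about $D$ except bounds on its length and load.

The proof is completed in Section IV-D.

### C. Sketches That Share Plug-ins

A *plug-in* is a distinct counter for a single set. Cormode and Muthukrishnan [2] place plug-ins in the cells of CountMin, and cSketch and bSketch [3] follow the same plan. Virtual sketches [3] and Count-HLL [5] share individual registers. The rSkt2 sketch [4] cancels noise by subtraction, while kJoin and skJoin [1] join several copies position by position. In all these designs, the state is a function of the set of distinct items.

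We use the plug-in of Kane, Nelson and Woodruff [18]. After a constant number of repetitions, it gives a $(1\pm\epsilon)$-approximation with probability 0.99. It takes $O(\epsilon^{-2}+\log U)$ bits and has constant update and reporting time.

### D. Sampling, Lower Bounds, and Other Related Work

Venkataraman et al. [7] detect large spreads with one or two levels of hash-based filtering. Afek et al. [8] adapt sample-and-hold [9] and obtain additive error $N/q$ from $q$ plug-ins. Diakonikolas et al. [13] study how a bound on the number of duplicates helps in computing a single distinct count.

The closest algorithmic ideas come from frequency estimation. Pick-and-drop sampling [10] gives a sampled candidate a limited time to prove itself. Jayaram, Woodruff and Zhou [11] find $\ell_2$ heavy hitters by letting only counters of similar age compete, and they take a maximum of underestimates. We also let only comparable candidates compete, and we use the same maximum. Our promotion rule is a hashed form of the Morris counter [12]. The new part of the upper bound is an analysis that charges each flow only for its term in (1).

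Jayram and Woodruff [14] prove an $\Omega(n^{1-1/p})$ bound for spread moments of $n$ flows in streams with deletions. Our lower bound uses the Hellinger method of Bar-Yossef et al. [15] and an inequality of Jayram [16]. Correlating the players through a hidden common input is an idea from message-passing lower bounds [17].

## III. Ladder Sketches

### A. Motivation

Sampling at rate $1/t$ notices a large flow early enough, but it also admits up to about $N/t$ others. We must discard most of them quickly. Discarding the oldest fails because a large flow may pause. Discarding the smallest fails because every flow starts small.

We therefore arrange the candidates in levels. A flow climbs to level $j$ after showing about $2^j$ distinct elements. It can be pushed out only by flows that were admitted after it and have caught up with it.

### B. Design

The parameters are $t=2^L\le U$, an integer $Q$, and $\epsilon\in(0,1)$. A dictionary holds at most one *record* per flow. A record has a level in $\{0,\dots,L\}$ and a *stamp*, which is the stream position at which it was created.

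For $0\le j\le L$, choose independent uniformly random polynomials $A_j,B_j$ of degree at most 3 over the field with $U$ elements, and set
$$H_j(f,e)=A_j(e)+f\cdot B_j(e).$$
Each $H_j(f,\cdot)$ is 4-wise independent. For $f\ne g$, the functions of $f$ are independent of the functions of $g$.

An item is *0-marked* if the last $L$ bits of $H_0(f,e)$ are zero, which has probability $1/t$. For $j\ge1$, it is *$j$-marked* if the last $j$ bits of $H_j(f,e)$ are zero, which has probability $2^{-j}$.

• *Recording.* On item $\langle f,e\rangle$, perform these steps.

1. If $f$ has no record and the item is 0-marked, create a record at level 0. If instead $f$ has a record at level $j<L$ and the item is $(j+1)$-marked, move the record to level $j+1$ and keep its stamp. A record that arrives at level $L$ receives an empty plug-in.
2. If a level now has $2Q$ records, delete the $Q$ of them with the oldest stamps.
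3. If $f$ has a record at level $L$, insert $e$ into its plug-in.

• *Query.* If $f$ has a record at level $L$, return the estimate of its plug-in. Otherwise return 0.

The sketch takes $O(Q(w\log2t+\epsilon^{-2}))$ bits. Step 2 uses linear-time selection. An item therefore costs $O(1)$ amortized word, field and dictionary operations, plus at most one initialization and one update of a plug-in. A query costs one lookup and one plug-in report.

### C. Error Bound

**Theorem 2:** For every stream $D$ and flow $f$, with probability at least $0.97-2880\,\Lambda_t(D)/Q$,
$$(1-\epsilon)\big(\|f\|-480(t-1)\big)\ \le\ \hat c_f\ \le\ (1+\epsilon)\|f\|. \tag{4}$$
The right inequality holds with probability at least 0.99 for every $Q$.

*Proof:* Let $e_1,\dots,e_c$ be the distinct elements of $f$ in order of first occurrence. The *ghost* is the record that $f$ would have if nothing were ever deleted. It depends only on the functions $H_j(f,\cdot)$, and it equals the real record until that record is first deleted. It is created at the first occurrence of the first 0-marked $e_i$.

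A sum $X$ of 4-wise independent indicators with mean $\mu\ge1$ satisfies $E(X-\mu)^4\le\mu+3\mu^2$. Hence
$$\text{Prob}(X=0)\le4/\mu^2. \tag{5}$$

*Step 1: The ghost climbs quickly.* Condition on creation at $e_i$, an event determined by $H_0$. For $j\le L$ and $i+r\le c$, we claim that
$$\text{Prob}(\text{level}<j\text{ just after the first occurrence of }e_{i+r})\le\min\{1,(22\cdot2^j/r)^2\}. \tag{6}$$

We may assume $r\ge8\cdot2^j$. From $e_{i+1},\dots,e_{i+r}$ take consecutive disjoint groups of sizes $\lfloor\frac r4(\frac34)^{j-\ell}\rfloor$ for $\ell=1,\dots,j$. If each group $\ell$ has an $\ell$-marked element, the ghost reaches level $j$ in time. The expected number of such elements in group $\ell$ is at least $\frac r{8\cdot2^j}(\frac32)^{j-\ell}\ge1$. By (5), some group has none with probability at most
$$\frac{256\cdot4^j}{r^2}\sum_{s\ge0}(4/9)^s\le(22\cdot2^j/r)^2 .$$
This proves (6).

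Suppose $c\ge240t$. By (5), the ghost is created within the first $20t$ distinct elements, except with probability 0.01. By (6), it then reaches level $L$ within $220t$ more, except with probability 0.01. So its plug-in misses at most $240t$ elements with probability at least 0.98.

If $c<240t$, fewer than $240t$ elements can be missed. If $t=1$, none is missed. In all cases, the number missed is at most $480(t-1)$ with probability at least 0.98.

*Step 2: The ghost is rarely at a low level.* Let $I_j$ be the interval of positions after the ghost is created and before it reaches level $j+1$. The interval extends to the end of the stream if that level is never reached, and it is empty if there is no ghost. Thus $I_0\subseteq\dots\subseteq I_L$.

Fix a position $z$ that holds an item of another flow, and suppose that $f$ has shown $b$ distinct elements before $z$. For $j<L$, the event $z\in I_j$ requires creation at some $e_i$ with $i\le b$, and a level below $j+1$ just after the first occurrence of $e_b$. Creation at a given $e_i$ has probability at most $1/t$. By (6),
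$$\text{Prob}(z\in I_j)\le\frac1t\sum_{r\ge0}\min\{1,(44\cdot2^j/r)^2\}\le\frac{90\cdot2^j}t .$$
For $j=L$, the final bound is trivial.

Fix a flow $g\ne f$, and let $y_j$ be the number of distinct elements that $g$ shows in $I_j$. If $y_j\ge x$, then $I_j$ contains an $x$-cut of $g$. Therefore
$$\text{Prob}(y_j\ge x)\le\min\{1,\ 90\cdot2^jk_g(x)/t\}. \tag{7}$$

*Step 3: Few flows catch up.* Call $g$ a *rival at level $j$* if, for every $\ell\in\{0,\dots,j\}$, it has an $\ell$-marked item in $I_j$. Call it a *rival* if this holds for some $j$.

Suppose that the record of $f$ is first deleted at level $j$. At that moment, $Q$ other records at level $j$ have later stamps. Each was created and promoted to level $j$ within $I_j$. So a deletion of $f$ implies that there are at least $Q$ rivals.

Condition on the hash functions of $f$. This fixes $y_0\le\dots\le y_L$ and does not change the distribution of the marks of $g$. We claim that the conditional probability of $g$ being a rival is at most
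$$\frac2t\sum_{j=0}^L\frac{\min\{y_j,2^j\}^3}{4^j}. \tag{8}$$

Let $J$ be the largest $j$ with $y_j\ge2^j$, if there is one. A rival at any level $j\le J$ has a 0-marked item in $I_J$. This has probability at most $\min\{1,y_J/t\}$. Either $J=L$ or $y_J\le y_{J+1}<2^{J+1}$, so that probability is at most $2\cdot2^J/t$, which is term $J$ of (8).

Every remaining level has $y_j<2^j$. For $j\ge2$, the independent marks $0$, $j-1$ and $j$ all occur in $I_j$ with probability at most
$$\frac{y_j}t\cdot\frac{y_j}{2^{j-1}}\cdot\frac{y_j}{2^j},$$
which is term $j$ of (8). For $j=1$ we have $y_1\le1$, and marks 0 and 1 give the same bound. For $j=0$ we have $y_0=0$. This proves (8).

Let $x$ range over the powers of two up to $t$. We have $\min\{y_j,2^j\}^3\le8\sum_{x\le2^j}x^3\,\mathbf 1[y_j\ge x]$. Taking expectations in (8) and applying (7),
$$\begin{aligned}\text{Prob}(g\text{ is a rival})&\le\frac{16}t\sum_x\ \sum_{j:\,2^j\ge x}\frac{x^3}{4^j}\min\Big\{1,\frac{90\cdot2^jk_g(x)}t\Big\}\\&\le\frac{16}t\sum_x\min\Big\{\frac{4x}3,\frac{180\,k_g(x)x^2}t\Big\}.\end{aligned}$$
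Summing over $g$, the expected number of rivals is at most $2880\Lambda_t$. By Markov's inequality, $f$ is ever deleted with probability at most $2880\Lambda_t/Q$.

*Step 4: The estimate.* The plug-in of $f$ receives only elements of $f$, and its randomness is independent of the $H_j$. It fails with probability at most 0.01. This gives the right inequality of (4). Together with Steps 1 and 3, it gives both inequalities. ∎

### D. Removing the Parameter $t$

**Corollary 1:** For every integer $q\ge1$ and $\epsilon,\delta\in(0,1/2)$, there is a one-pass sketch of $O(qw(w^2+\epsilon^{-2})\log(w/\delta))$ bits with the following property. For every stream and flow $f$, with probability at least $1-\delta$, we have $0\le\hat c_f\le(1+\epsilon)\|f\|$, and (4) holds for every $t\le U$ with $\Lambda_t\le10q$. In that event, for every set $B$ of at most $q$ flows,
$$\big|\hat c_f-\|f\|\big|\le\epsilon\|f\|+960\min\Bigg\{\sqrt{\frac1q\sum_{g\notin B}|g|\,\|g\|},\ \ \frac1q\sum_{g\notin B}\|g\|\Bigg\}. \tag{9}$$

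*Proof:* For each $t\le U$, run $O(\log(w/\delta))$ independent ladders with $Q=10^6q$ and take the median. Return the largest median. Theorem 2, a Chernoff bound and a union bound give the first claim.

Let $\Delta$ be the minimum in (9), and let $t$ be the least power of two that is at least $\max\{1,\Delta\}$. Then $t-1\le2\Delta$, and (3) gives $\Lambda_t\le2q+2q$. If $t\le U$, (4) implies (9). Otherwise $\Delta>U\ge\|f\|$, and (9) is immediate. ∎

On a stream without duplicates, the first term of the minimum is the error of CountSketch.

## IV. A Matching Lower Bound

### A. Motivation

We divide time into slots and let the planted flow bring $x$ new elements in each slot. The other flows also bring $x$ elements at a time, but these may be repeats. The proof shows that a small memory barely notices the planted elements in any one slot, and that the effects of the slots add up in squared Hellinger distance.

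The difficulty is that repeats make the slots dependent. Revealing the elements of all other flows restores independence. To bound what the memory knows about old elements, however, we must keep many of those flows hidden. We use two coins per flow and slot so that both arguments apply.

Write $h^2(P,P')=1-\sum\sqrt{PP'}$. The distance $h$ is a metric, it does not increase when a variable is dropped, and total variation distance is at most $\sqrt2\,h$. If $X$ is a fair bit and $Y$ has law $P_X$ given $X$, then [15]
$$I(X;Y)\ge h^2(P_0,P_1). \tag{10}$$

### B. Memory Bound

**Theorem 3:** Let $U\ge10t^2$, and let $x\le t$ be a power of two. Consider an algorithm that makes $R$ passes with memory $S$ and then receives a query $f$. Suppose that, with probability at least $2/3$, it answers "no" on each variant of $D$ from which $f$ is absent, and "yes" on each stream obtained by planting $f$ in such a variant. Then $RS\ge\lambda_t(x)/4300$, where $\lambda_t(x)$ is computed on $D$.

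*Proof:* Put $T=t/x$, $m_g=\min\{k_g(x),T\}$ and $m=\sum_gm_g$. Then $\lambda_t(x)=m/T^2$, and we may assume $m>0$. Keep the first $m_g$ pieces of each flow $g$, and remove the repeats inside each piece. A piece is now a list of $x$ distinct elements. Different pieces may overlap in any way.

For each flow $g$, draw independently

- a uniformly random *schedule* $\sigma_g\subseteq\{1,\dots,T\}$ of size $m_g$,
- a *secret* $K_g=(Z_g,\pi_g)$, consisting of a fair bit and a uniformly random permutation of the universe, and
- fair bits $X_{\tau,g}$ and $Y_{\tau,g}$ for $1\le\tau\le T$.

If $\tau$ is the $i$th smallest member of $\sigma_g$, the *block* of $g$ for slot $\tau$ is its $i$th piece renamed by $\pi_g$. Slot $\tau$ contains this block exactly when $Z_g=X_{\tau,g}=Y_{\tau,g}=1$. The blocks in a slot are ordered by flow ID. The *background stream* is the concatenation of the $T$ slots. It is always a variant of $D$.

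Fix the random bits of the algorithm. The *transcript* $\Pi$ lists its states at all slot boundaries in all passes. A transcript that starts in the initial state, and links each pass to the next, occurs exactly when every slot carries each of its listed entering states to the corresponding leaving state.

For a flow $f$, let $V_f=(\sigma_g,K_g)_{g\ne f}$. Let $v=(v_1,\dots,v_T)$, where each $v_\tau$ is either empty or a list of $x$ distinct elements. Define $P^f_v$ as the law of $(V_f,\Pi)$ when $f$ contributes $v_\tau$ to slot $\tau$ and the other flows behave as in the background stream. Write $v|\tau$ for $v$ with all entries except $v_\tau$ emptied.

Now choose $f$ with probability $m_f/m$, and choose the $v_\tau$ as independent uniformly random lists. Lemmas 1 and 2 below give
$$E\,h^2(P^f_\emptyset,P^f_v)\le4\sum_\tau E\,h^2(P^f_\emptyset,P^f_{v|\tau})\le\frac{192\,T^2RS}m=\frac{192\,RS}{\lambda_t(x)}. \tag{11}$$

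Under $P^f_\emptyset$, the stream is a variant from which $f$ is absent. The lists $v_\tau$ are disjoint with probability at least $1-t^2/(2U)\ge0.95$, and in that case $P_v^f$ describes a stream in which $f$ is planted. Averaged also over the algorithm's random bits, the two probabilities of "yes" differ by at least $0.95\cdot\frac23-\frac13=0.3$.

By Jensen's inequality and (11), $0.09\le384\,RS/\lambda_t(x)$. ∎

### C. The Two Lemmas

The first lemma is Jayram's inequality [16]. We include its short proof.

**Lemma 1:** For all $f$ and $v$, $\ h^2(P^f_\emptyset,P^f_v)\le4\sum_\tau h^2(P^f_\emptyset,P^f_{v|\tau})$.

*Proof:* Given $V_f$, the slots are independent. So the probability that $P^f_v$ gives to an outcome is a product of factors, each involving at most one $v_\tau$. It follows that $h(P_v^f,P_{v'}^f)$ is unchanged when $v_\tau$ and $v'_\tau$ are swapped.

For a set $A$ of slots, let $v|A$ keep only the entries in $A$, and put $u_A=\sqrt{P^f_{v|A}}-\sqrt{P^f_\emptyset}$. For disjoint $A$ and $A'$, swapping gives $\|u_{A\cup A'}\|_2=\|u_A-u_{A'}\|_2$.

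Take a partition of the slots into an even number $n$ of sets. Its vectors satisfy $\sum_{i<j}\|u_i-u_j\|_2^2\le n\sum_i\|u_i\|_2^2$. A random perfect matching contains each pair with probability $1/(n-1)$. So the sets can be merged in pairs in such a way that $\sum\|u\|_2^2$ grows by a factor of at most $n/(n-1)$.

Start from singletons and repeat. The total factor is at most $2\cdot\frac43\cdot\frac87\cdots<4$. ∎

**Lemma 2:** For every slot $\tau$, with $v_\tau$ a uniformly random list, $\ \sum_fm_f\,E\,h^2(P^f_\emptyset,P^f_{v|\tau})\le48\,TRS$.

*Proof:* Write $X_g,Y_g$ for $X_{\tau,g},Y_{\tau,g}$. Let $\Gamma$ consist of the states that enter and leave slot $\tau$ in all passes. It has at most $2RS$ bits. The *public part* of flow $g$ consists of $\sigma_g$ and $Y_g$, together with $K_g$ if $Y_g=1$. Let $C_f$ be the public parts of all flows other than $f$.

Fix $f$, a schedule $\sigma_f$ that contains $\tau$, and a permutation $\pi_f$. Let $v_\tau$ be the resulting block. Expectations below are over a uniformly random such $\sigma_f$ and a uniformly random $\pi_f$, which makes $v_\tau$ uniform.

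For $\alpha,\beta\in\{0,1\}$, let $W_{\alpha\beta}$ be the law of $(C_f,\Gamma)$ in the following experiment. Flow $f$ puts $v_\tau$ in slot $\tau$ exactly when $\alpha=1$. In the other slots, it behaves as a background flow with $Z_f=\beta$.

*Step 1: Reduction to one slot.* Given $C_f$, the content of slot $\tau$ depends only on the bits $X_g$, so it is independent of the other slots. The event $\Gamma=\gamma$ is the conjunction of a condition on slot $\tau$ and a condition on the other slots. Hence
$$W_{\alpha\beta}(C,\gamma)=a_\alpha(C,\gamma)\,b_\beta(C,\gamma), \tag{12}$$
where $a_\alpha$ is the conditional probability of the first condition, and $b_\beta$ absorbs the probability of $C$.

Take $\beta=0$. Revealing $V_f$ as well changes neither the conditional law of slot $\tau$ nor its independence from the other slots. So the law of $(V_f,C_f,\Pi)$ equals $a_\alpha(C_f,\Gamma)$ times a factor that does not depend on $\alpha$. The Hellinger distance between these two larger laws is therefore exactly $h(W_{00},W_{10})$. Dropping $C_f$ gives
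$$h(P^f_\emptyset,P^f_{v|\tau})\le h(W_{00},W_{10}). \tag{13}$$

*Step 2: Cut and paste.* By (12), $h(W_{01},W_{10})=h(W_{00},W_{11})$. Two uses of the triangle inequality give
$$h(W_{00},W_{10})\le h(W_{00},W_{01})+h(W_{00},W_{11})\le2h(W_{00},W_{01})+h(W_{01},W_{11}).$$
Consequently,
$$h^2(W_{00},W_{10})\le8h^2(W_{00},W_{01})+2h^2(W_{01},W_{11}). \tag{14}$$
We bound both terms by information quantities of the background stream.

*Step 3: Information about this slot.* Let $\mathcal A=(\sigma_g,K_g,Y_g)_g$. The $X_f$ are independent given $\mathcal A$, so $\sum_fI(X_f;\Gamma\mid\mathcal A)\le2RS$.

The event $\{\tau\in\sigma_f,\ Z_f=Y_f=1\}$ has probability $m_f/(4T)$. Condition on it and on $\sigma_f,\pi_f$. Then $(C_f,\Gamma)$ has law $W_{\alpha1}$ when $X_f=\alpha$. The rest of $\mathcal A$ determines $C_f$ and is independent of $X_f$. By data processing and (10), the conditional information is at least $h^2(W_{01},W_{11})$. Thus
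$$\sum_fm_f\,E\,h^2(W_{01},W_{11})\le8\,TRS. \tag{15}$$

*Step 4: Information about the other slots.* Let $\mathcal B$ be the public parts of all flows. The secrets are independent given $\mathcal B$, so $\sum_fI(K_f;\Gamma\mid\mathcal B)\le2RS$.

The event $\{\tau\in\sigma_f,\ Y_f=0\}$ has probability $m_f/(2T)$. Condition on it and on $\sigma_f$. Then $K_f$ is hidden and $f$ is absent from slot $\tau$. Under this conditioning,
$$I(K_f;\Gamma\mid C_f)\ge I(Z_f;\Gamma\mid\pi_f,C_f)=I(Z_f;C_f,\Gamma\mid\pi_f)\ge E_{\pi_f}\,h^2(W_{00},W_{01}).$$
Thus
$$\sum_fm_f\,E\,h^2(W_{00},W_{01})\le4\,TRS. \tag{16}$$

Combining (13)–(16) gives the bound $(8\cdot4+2\cdot8)\,TRS=48\,TRS$. ∎

### D. Proof of Theorem 1

Every stream in $\mathcal F_t(D)$ has load at most $\Lambda_t(D)+2$. Run a ladder with $\epsilon=1/4$ and parameter $t'=\max\{1,t/2048\}$, so that $480(t'-1)\le t/4$. By (2) and Theorem 2, $Q=O(1+\Lambda_t(D))$ suffices. This proves the upper bound.

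A $(1/4,t/4)$-accurate algorithm separates spread 0 from spread $t$, so Theorem 3 applies to it. One of the $\log2t$ values of $x$ in (1) has $\lambda_t(x)\ge\Lambda_t(D)/\log2t$. This proves the lower bound. ∎

## V. Spread Moments and Multi-stream Measurement

### A. Spread Moments

Let $\Phi=\sum_f\|f\|^p$. For $p=2$, the algorithm of [2] takes $\tilde O(\sqrt n)$ bits on $n$ flows, and $n$ may be as large as $M$.

**Theorem 4:** Fix $p>1$ and $\epsilon\in(0,1/2]$, and let $10M\le U\le M^{O(1)}$. Approximating $\Phi$ within a factor $1\pm\epsilon$, in one pass and with probability $2/3$, takes $\tilde\Theta(M^{(p-1)/(p+1)})$ bits.

*Proof:* *Lower bound.* Let $M$ be large, and let $t$ be the largest power of two with $t^{p+1}\le M$. Let $D$ have $n=\lfloor t^p/4\rfloor$ flows, each repeating one element $t$ times. All streams in $\mathcal F_t(D)$ have length at most $M$.

A variant has $\Phi\le t^p/4$, while a planted flow makes $\Phi\ge t^p$. The approximation separates these cases. Theorem 3 with $x=1$ gives $S=\Omega(n/t)=\Omega(M^{(p-1)/(p+1)})$.

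*Upper bound.* We may assume that the stream is nonempty and that $\epsilon\le1/6$. For every flow,
$$\min\{|f|,t\}\le|f|^{\frac{p-1}{p+1}}\,t^{\frac2{p+1}},\qquad\|f\|\le\|f\|^{\frac{2p}{p+1}}.$$
By (3) and Hölder's inequality,
$$\Lambda_t\le2\,(\Phi/t^p)^{\frac2{p+1}}\,M^{\frac{p-1}{p+1}}. \tag{17}$$

Write $a_f=\|f\|^p$ and fix $\phi\in(0,1)$. Apply Corollary 1 with relative error $\epsilon'=\epsilon/(4p)$, and consider the largest $t$ with $480(t-1)\le\epsilon'(\phi\Phi)^{1/p}$. By (17), $\Lambda_t=O(\phi^{-1}M^{(p-1)/(p+1)})$. So $\tilde O(\phi^{-1}M^{(p-1)/(p+1)})$ bits give estimates $\hat a_f=\hat c_f^{\,p}$ such that, except with probability $1/U$,
$$\hat a_f\le(1+\epsilon)a_f\ \text{ for all }f,\qquad\hat a_f\ge(1-\epsilon)a_f\ \text{ whenever }a_f\ge\phi\Phi. \tag{18}$$

The rest is the usual subsampling reduction, in the style of [19], [20]. Choose pairwise independent $u_f$, uniform on the multiples of $2^{-b}$ in $(0,1]$, where $b=O(w)$ and $2^b\ge2M^p/\epsilon$. For $0\le i\le b$, let $D_i$ contain the flows with $2^{-i-1}<u_f\le2^{-i}$.

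Run the above sketch on each $D_i$ with $\phi=1/(80\kappa(b+1))$, where $\kappa=\Theta(b)$ has a sufficiently large constant. Take $\hat a_f$ from the sketch that contains $f$. By Markov's inequality, with probability at least 0.9, all $i$ satisfy $\Phi(D_i)\le10(b+1)2^{-i}\Phi$.

For each power of two $\theta\in[1/(4\kappa),M^p]$, define
$$G_\theta(a)=\sum_f\max\{a_f,\theta\}\,\mathbf 1[a_f\ge\theta u_f].$$
This function is monotone in $a$. Suppose $\theta\ge\Phi/(4\kappa)$. A flow of $D_i$ with $a_f\ge\theta u_f$ then has $a_f\ge\phi\,\Phi(D_i)$. So (18) gives
$$G_\theta((1-\epsilon)a)\le G_\theta(\hat a)\le G_\theta((1+\epsilon)a).$$

Both outer quantities have mean within $2\epsilon\Phi$ of $\Phi$, and variance at most $2\theta\Phi$. By Chebyshev's inequality, each deviates from its mean by more than $\epsilon\max\{\Phi,\kappa\theta\}$ with probability at most $2/(\epsilon^2\kappa)$. There are $O(b)$ values of $\theta$. Hence, with overall probability at least $2/3$,
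$$|G_\theta(\hat a)-\Phi|\le3\epsilon\max\{\Phi,\kappa\theta\}\quad\text{for all }\theta\ge\Phi/(4\kappa).$$

Return $G_\theta(\hat a)$ for the largest $\theta$ with $G_\theta(\hat a)\ge\kappa\theta$. The value with $\kappa\theta\in(\Phi/4,\Phi/2]$ passes this test, and no value with $\kappa\theta>2\Phi$ does. The error is therefore at most $6\epsilon\Phi$. Rescaling $\epsilon$ completes the proof. ∎

### B. Multi-stream Measurement

Ladders can also serve the multi-stream setting of [1]. Suppose that each of $d$ streams has load at most $Q/10^5$. Every site runs $\lceil\log 10d\rceil$ independent ladders. All of them use a mergeable plug-in with a common hash function, such as the $O(\epsilon^{-2})$ smallest hash values [21]. To answer a query, the server merges all plug-ins of $f$.

By Steps 1 and 3 of Theorem 2, a ladder misses more than $480(t-1)$ of the elements of $f$ at its site with probability below $1/2$. So, with probability at least 0.9, every site has a ladder that misses no more than this. The server is therefore $(\epsilon,480d(t-1))$-accurate on the union of the streams. We do not claim that this dependence on $d$ is optimal.

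## VI. Comparison with Existing Sketches

A sketch is *duplicate-insensitive* if a repeated item never changes its state. It is *order-invariant* if its state depends only on the multiset of items. Both properties are meant for every input and every fixed choice of random bits. The sketches of Section II-C have both, and linear sketches have the second.

Let $\mathcal G$ be the class of streams with at most $n$ flows of one item each and one further flow of at most $2t$ items. These streams have load at most $n/t^2+2$.

**Theorem 5:** Let $U\ge100(n+t)^2$. A one-pass sketch that is $(1/4,t/10)$-accurate on $\mathcal G$, and is either duplicate-insensitive or order-invariant, needs $\Omega(n/t)$ bits.

*Proof:* *Duplicate-insensitive sketches.* Let $D$ have $n$ flows, each repeating one element $t$ times. Removing the repeats from a stream of $\mathcal F_t(D)$ gives a stream of $\mathcal G$ with the same spreads and the same final state. So the sketch is accurate on $\mathcal F_t(D)$. Theorem 3 applies with $\lambda_t(1)=n/t$.

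*Order-invariant sketches.* Fix the random bits. The state of a sum of two multisets is determined by their two states, because either multiset may be read first. The reachable states thus form a commutative monoid. Convolution $*$ of signed measures on it is commutative and satisfies $\|\mu*\mu'\|_1\le\|\mu\|_1\|\mu'\|_1$.

Let $k=\lfloor n/2\rfloor+1$, and let $P$ be the law of the state after $k-1$ independent uniformly random items. By symmetry, the state after $k$ such items has at most $S/k$ bits of information about any one of them.

Choose $f,e,e'$ independently and uniformly. Let $\delta,\delta'$ be the point masses at the states of $\langle f,e\rangle$ and $\langle f,e'\rangle$. Pinsker's inequality and the triangle inequality give
$$E\,\|(\delta-\delta')*P\|_1^2\le(8\ln2)\,S/k\le6S/k.$$
Commutativity gives
$$\Big(\frac{\delta*\delta+\delta'*\delta'}2-\delta*\delta'\Big)*P*P=\frac12\big((\delta-\delta')*P\big)*\big((\delta-\delta')*P\big).$$
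The expected norm of this measure is therefore at most $3S/k$.

Form one stream from $2(k-1)$ random items and $t$ pairs $\langle f,e_i\rangle,\langle f,e_i'\rangle$, with $f$ and all elements uniformly random. Form a second stream by replacing each pair with two copies of a random member of that pair. Replace the pairs one at a time. Conditioned on $f$ and the pairs, the two final states have total variation distance at most $3tS/(2k)$ on average.

With probability at least 0.95, the chosen flow IDs are distinct and so are the $2t$ elements. Both streams then lie in $\mathcal G$, and $f$ has spread $2t$ in the first and $t$ in the second. An accurate estimate is at least $1.4t$ in the first and at most $1.35t$ in the second. The distance is thus at least $2\cdot0.95\cdot\frac23-1>\frac14$, which gives $S\ge n/(12t)$. ∎

For $n=t^2$ and a universe of size polynomial in $t$, these sketches need $\Omega(t)$ bits whatever query operation they use. A ladder needs $O(\log^2t)$ bits. On $\mathcal G$ itself, a filter for flows of large size would also do well. Adding $t$ flows that each repeat one element $t$ times gives that filter $t$ more flows to keep, but it raises the load by only 1. This is the example from the introduction.

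## VII. Conclusion

At constant relative error, the memory needed for flow spread estimation on the family derived from any stream is given by the load of that stream, up to logarithmic factors. The ladder sketch attains this bound, and on some streams it could not do so without reacting to both duplicates and arrival order. The exact logarithmic factors, the optimal dependence on $\epsilon$, and the corresponding bound for several streams are not settled here.
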